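\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}_d}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\LS}{\mathscr{L}_S}
\newcommand{\LD}{\mathscr{L}_{\mathscr{D}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Arbitrary Patterns of Depth Separation\\ in Norm-Bounded Infinite-Width Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
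We ask at which depths a given distribution can be learned by unbounded-width ReLU networks with weight decay. It is known that depth 3 can need exponentially fewer samples than depth 2, and that the reverse cannot happen for uniformly distributed inputs. We show that for general inputs the set of successful depths is arbitrary. For every nonempty $T\subseteq\{2,\dots,\lfloor d/4\rfloor\}$ and every $M$, there is a noiseless distribution on a product of two spheres in $\R^d$ that is learned to constant error from $O(d\log d)$ samples at each depth in $T$, while every other depth needs more than $M$ samples, whatever the regularization strength. A problem can therefore be learnable at exactly one depth, or at exactly the prime depths. We also show that such patterns require precise minimization of the norm. For every distribution, if all constant-factor approximate minimizers generalize at some depth, then they do so at each larger depth with polynomially more samples.
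\end{abstract}

\section{Introduction}

When a neural network is wide enough to fit any training set, its generalization has to be explained by something other than its size. A standard candidate is the norm of the weights \citep{bartlett,nts,grs}, which weight decay penalizes directly. If the width is unbounded and the norm is regularized, the only architectural choice left in a fully connected ReLU network is its depth.

For approximation, the effect of this choice is one-sided. Deeper networks can need exponentially fewer units \citep{eldan,telgarsky,daniely}, even between any two adjacent depths \citep{safran}. They can also need a much smaller norm \citep{owss,maiale}. Nothing is lost in return, since an extra layer can copy its input, and the function spaces induced by weight decay are nested in the depth \citep{op}.

\citet{source} moved the comparison from approximation to \emph{sample complexity}. They found targets that weight decay learns from polynomially many samples at depth 3 and only from exponentially many at depth 2. They also proved that there is no reverse separation when the inputs are uniform on a product of spheres. This second statement does not follow from copying a layer, because an extra layer can also lower the cost of functions that memorize the sample. Indeed, large depth is known to cause harm in other settings. \citet{jacot} shows that very deep networks with vector outputs underestimate the rank of the target, and \citet{nichani} find a test risk that is U-shaped in the depth for convolutional models.

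These results suggest that the depths suited to a problem form an interval, which begins once the network is expressive enough and may end when it becomes too deep. We ask whether this is so. Suppose that one learner for each depth $L=2,3,\dots$ receives the same sample, and that each uses weight decay with unbounded width. \emph{Which sets can occur as the set of learners who succeed?}

\begin{theorem}[Arbitrary Depth Separation, Informal]\label{thm:inf1}
For every set $T\subseteq\{2,3,\dots\}$ there is a family of noiseless distributions, indexed by the dimension $d$, that weight decay learns to error $\varepsilon$ from $\tilde O(d+1/\varepsilon)$ samples at each depth in $T$. At each depth outside $T$, the number of samples needed for constant error exceeds any prescribed function of $d$, even if an oracle tunes the regularization.
\end{theorem}

The successful learners in Theorem~\ref{thm:inf1} minimize the norm exactly. If success is required of every approximate minimizer, the answer changes.

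\begin{theorem}[No Robust Reverse Depth Separation, Informal]\label{thm:inf2}
Consider any family of distributions. Suppose that, with $\mathrm{poly}(d,1/\varepsilon)$ samples, every depth-$L$ network that fits the data with norm within a constant factor of the minimum has error at most $\varepsilon$. Then the same holds at each fixed depth $L'>L$.
\end{theorem}

To prove Theorem~\ref{thm:inf1}, we place two points with different labels very close together. This forces every optimal network to be nearly of rank one, and lets us compute its cost to second order at all depths simultaneously. We then add \emph{switches}. Switch $k$ consists of three points that can be fitted either with a bias in the second layer or by reading a dedicated input coordinate, and the second option is cheaper exactly when $L\le k$. The first layer of an optimal network thus records the depth of the network in unary. Any function of the depth is a linear function of this record, and we use that linear function to decide whether a large set of further points is predicted or memorized. For Theorem~\ref{thm:inf2}, we show that success of all approximate minimizers confines the distribution to a few balls whose radius is inversely proportional to the size of the network's weights. On such balls deeper networks have small complexity too.

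Two ingredients come from earlier work. Bounding the cost of a Pareto optimal network by that of an explicit interpolant is the method of \citet{source}. That an almost minimal norm forces almost rank-one layers is used by \citet{grs} and \citet{timor}. Our contributions are the following.
\begin{enumerate}
\item We determine which sets of depths can learn. Special cases are unbounded separations in sample complexity between any two depths in either direction, and a counterexample to the extension of the no-reverse theorem of \citet{source} to arbitrary inputs.
\item We prove a no-reverse theorem for approximate minimizers that holds for all pairs of depths and makes no assumption on the input distribution.
\end{enumerate}

\subsection{Outline}
Section~\ref{sec:rules} recalls the representation cost and the learning rules. Section~\ref{sec:idea} explains where the dependence on depth comes from. The theorems are stated formally in Section~\ref{sec:main} and proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{app} proves the technical lemmas.

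\subsection{Notation}
Inputs lie in $\X=\mathbb S^{d-1}\times\mathbb S^{d-1}\subset\R^{2d}$ with $d\ge2$. For a distribution $\D$ on $\X\times[-1,1]$ and an i.i.d.\ sample $S$, the population and empirical mean squared errors of $f$ are $\LD(f)$ and $\LS(f)$. We call $\D$ noiseless if the label is a function of the input. Vector norms are Euclidean, $[\cdot]_+$ is the entrywise ReLU, and $\E[U;\mathcal E]$ means $\E[U\mathbf 1_{\mathcal E}]$. A \emph{gate} is a diagonal matrix with entries in $[0,1]$. For any vectors $z,z'$ there is a gate $D$ with $[z]_+-[z']_+=D(z-z')$.

\section{Norm-Based Control and Learning Rules}\label{sec:rules}

We use the model of \citet{source} unchanged. A depth-$L$ network with parameters $\phi=(W_1,b_1,\dots,W_L,b_L)$ computes the scalar function
\[
f_\phi(x)=W_L[\,\cdots[W_2[W_1x+b_1]_++b_2]_+\cdots]_++b_L .
\]
Its hidden widths are finite but unrestricted. Let $\|\phi\|^2$ be the sum of the squares of all weights and biases. The representation cost is
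\[
R_L(f)=\inf\{\|\phi\|^2/L:\ f_\phi=f\text{ on }\X\}.
\]
The \emph{Pareto frontier} $\mathcal P_L(S)$ consists of the depth-$L$ functions that are Pareto optimal for the pair $(\LS,R_L)$. It contains every minimizer of $\LS+\lambda R_L$ for every $\lambda>0$.

\begin{definition}[\citealp{source}]
The rule $\A_L^\theta$ returns any minimizer of $R_L(f)$ subject to $\LS(f)\le\theta$. For $\alpha>1$, the relaxed rule may return any member of
\[
\F_L^{\theta,\alpha}(S)=\{f:\ \LS(f)\le\alpha\theta,\ \ R_L(f)\le\alpha R_L(\A_L^\theta(S))\},
\]
which we take to be empty if no $f$ has $\LS(f)\le\theta$. The oracle rule $\A_L^*$ chooses a member of $\mathcal P_L(S)$ with knowledge of $\D$, so as to minimize $\LD$.
\end{definition}

Whenever its constraint is feasible, $\A_L^\theta(S)$ exists and belongs to $\mathcal P_L(S)$; see Appendix~\ref{app:exist}.

\begin{definition}
Fix $\alpha>1$. Depth $L$ \emph{learns $\D$ robustly} with sample complexity $m_L(\cdot)$ if for each $\varepsilon\in(0,1)$ there is a $\theta\ge0$ with the following property. With probability at least $1/2$, a sample $S$ of size $m_L(\varepsilon)$ is \emph{$\varepsilon$-good}, meaning that $\F_L^{\theta,\alpha}(S)$ is nonempty and all its members satisfy $\LD(f)\le\varepsilon$.
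\end{definition}

\section{Depth Separation in the Cost of a Bias}\label{sec:idea}

This section is motivation and is not used in the proofs. Suppose the data force a slope of $1/\eta$ in one direction, with $\eta$ tiny. The cheapest way to produce it is a chain of rank-one layers, each amplifying by $a=\eta^{-1/L}$. Such a chain computes $G(\psi(x))$, where $\psi$ is a depth-2 network and $G$ is univariate. Without biases after the first layer, $G$ can bend only at $0$.

Compare two small changes to the chain. Bending $G$ at height $c$ takes a second-layer bias of order $ca^{2-L}$. Making $\psi$ respond to an input coordinate of scale $\rho$ takes a first-layer weight of order $a^{1-L}/\rho$. The ratio of the two is $\rho c\,\eta^{-1/L}$. If $c=\eta^{1/(k+1)}$ and $\eta$ is much smaller than $\rho$, this ratio is large for $L\le k$ and small for $L>k$. A constraint that can be met in either way is therefore met in different ways on the two sides of depth $k$. The work lies in showing that no third way is cheaper, at any width and any depth.

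\section{Main Results: Which Depths Can Learn}\label{sec:main}

\begin{theorem}[Arbitrary Depth Separation in Learning]\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $d\ge12$, let $T\subseteq\{2,\dots,\lfloor d/4\rfloor\}$ be nonempty, and let $M\in\mathbb N$. There is a noiseless distribution $\D$ on $\X\times[0,1]$ with two properties.
\begin{enumerate}
\item If $24d\log(4d)\le|S|\le M$, then with probability at least $1/2$,
\[
\LD(f)\ge\tfrac1{400}\qquad\text{for all $L\ge2$ with $L\notin T$ and all $f\in\mathcal P_L(S)$.}
\]
In particular, $\E_S[\LD(\A_L^*(S))]\ge10^{-3}$ for all $L\notin T$.
\item Let $L\in T$, let $\varepsilon,\delta\in(0,1)$, and let $0\le\theta\le\varepsilon/1000$. If $|S|\ge C(d+\frac1\varepsilon)\log\frac{d}{\varepsilon\delta}$, then $\LD(\A_L^\theta(S))\le\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
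\end{theorem}

Part 1 covers all depths outside $T$ at once, including those larger than $d$. Part 2 includes minimum-norm interpolation ($\theta=0$), and its sample size does not depend on $M$.

\begin{corollary}
For every $T\subseteq\{2,3,\dots\}$ and every function $M(d)$, there is a family $(\D_d)_{d\ge12}$ such that, for each $L$ and all $d\ge4L+4$, the conclusion of Part 2 holds if $L\in T$, and that of Part 1 holds with $M=M(d)$ if $L\notin T$.
\end{corollary}
\begin{proof}
With $n=\lfloor d/4\rfloor$, apply Theorem~\ref{thm:main} to $(T\cap[2,n])\cup\{n\}$.
\end{proof}

\begin{theorem}[No Robust Reverse Depth Separation]\label{thm:robust}
Let $2\le L<L'$ and $\alpha>1$. There is a constant $C=C(\alpha,L,L')$ such that the following holds for every distribution $\D$ on $\X\times[-1,1]$ that depth $L$ learns robustly with sample complexity $m_L$. Given $\varepsilon,\delta\in(0,1)$, let $m_0=m_L(\varepsilon)$ and $m_1=m_L(\varepsilon/(dm_0^4))$. If
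\[
|S|\ge C\,d^4m_0^{14}m_1^2\,\varepsilon^{-2}\log(2/\delta),
\]
then with probability at least $1-\delta$ the set $\F_{L'}^{2\varepsilon,\alpha}(S)$ is nonempty and all its members satisfy $\LD(f)\le C\varepsilon$.

In particular, for any family of distributions, the set of depths that learn robustly with $\mathrm{poly}(d,1/\varepsilon)$ samples is closed upward.
\end{theorem}

\begin{remark}
Theorem 5.2 of \citet{source} says that, for uniform inputs, polynomial sample complexity of $\A_2^*$ implies polynomial sample complexity of $\A_3^\theta$. Taking $T=\{2\}$ shows that some assumption on the inputs is necessary there. Theorem~\ref{thm:robust} removes that assumption by asking more of the shallower learner. It also shows that Part 2 of Theorem~\ref{thm:main} cannot be extended to the relaxed rule with a fixed $\alpha>1$.
\end{remark}

\section{Proof of Arbitrary Depth Separation in Learning}\label{sec:proof1}

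\paragraph{The distribution.}
Let $n=\lfloor d/4\rfloor$ and $N=M^2+3$. For a small $\rho>0$, set
\[
\eta=\rho^{3n(n+1)},\qquad K=\rho^{-1/4},\qquad H=\rho^{-1/16},\qquad c_k=\eta^{1/(k+1)}\quad(2\le k\le n).
\]
Then $c_{k-1}\le\rho^3c_k$ and $c_n=\rho^{3n}$. In this section and in Appendices~\ref{app:upper}--\ref{app:switch}, $O(\cdot)$ and $o(1)$ refer to $\rho\to0$ with $n$ and $N$ fixed. \emph{They are uniform in the depth, the sample and the network.} The distribution in the theorem is obtained by fixing $\rho$ small enough.

Write $\R^{3n}$ as the orthogonal sum of a plane $\Pi$ and the span of orthonormal vectors $e_*$ and $e_k,e_k',e_k''$ ($2\le k\le n$). Let $\nu_1,\dots,\nu_N$ be equally spaced unit vectors in $\Pi$. Let $\chi$ be the indicator of $T$, and put
\begin{equation}\label{eq:delta}
\Delta=\sum_{k=2}^n\big(\chi(k)-\chi(k+1)\big)e_k,\qquad\text{so that}\qquad\sum_{L\le k\le n}\langle\Delta,e_k\rangle=\chi(L)\quad\text{for all }L\ge2 .
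\end{equation}
We identify $\xi=(\tau,\zeta)\in\R\times\R^{3n}$ with the point
\[
\big((\eta\tau,\ \rho\zeta,\ h(\xi),\ 0,\dots,0),\ (1,0,\dots,0)\big)\in\X,\qquad h(\xi)=\sqrt{1-\eta^2\tau^2-\rho^2\|\zeta\|^2}.
\]
The support of $\D$ is as follows, where $2\le k\le n$ and $1\le j\le N$.
\begin{center}
\begin{tabular}{lll}
\toprule
Role & Point $(\tau,\zeta)$ & Label\\
\midrule
Anchors & $A^\pm=(\pm\frac14,\ 0)$ & $\frac12\pm\frac14$\\[3pt]
Ceiling points & $(2,0)$ and $(3,0)$ & $1-\rho$ and $1$\\[3pt]
Switch $k$ & $P_k^-=(0,\ Ke_k'-Kc_ke_k'')$ & $c_k$\\
& $P_k^0=(0,\ Ke_k'-\frac12c_ke_k)$ & $2c_k$\\
& $P_k^+=(0,\ Ke_k'+Kc_ke_k'')$ & $4c_k$\\[3pt]
Probes & $Q_j^\pm=(0,\ Ke_*+H\nu_j\pm\frac14\Delta)$ & $\frac12\pm\frac14$\\
\bottomrule
\end{tabular}
\end{center}
Each anchor has probability $1/4$. The $3n-1$ ceiling and switch points share probability $1/4$ equally, and so do the $2N$ probes. Since $T$ is nonempty, $\Delta\ne0$ and $\D$ is noiseless.

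Divide the support into $3n+3\le d$ groups: the two classes $\{Q_j^+\}_j$ and $\{Q_j^-\}_j$, and each remaining point by itself. Call $S$ \emph{balanced} if every group receives at least half its expected share. Each group has probability at least $1/(3d)$, so the Chernoff bound gives
\begin{equation}\label{eq:balanced}
\mathbb P(S\text{ is not balanced})\le d\,e^{-|S|/(24d)} .
\end{equation}
Call $S$ \emph{collision-free} if it contains no pair $Q_j^+,Q_j^-$.

\paragraph{The cost to second order.}
Consider a depth-$L$ network whose anchor values are
\begin{equation}\label{eq:anchors}
f_\phi(A^\pm)=v\pm s/4,\qquad v\in[\tfrac25,\tfrac35],\quad s\in[\tfrac12,\tfrac75].
\end{equation}
Define $a$, $\mu$ and the \emph{excess} $E(\phi)$ by
\[
a=(s/\eta)^{1/L},\qquad\mu=\frac{\eta}{\rho s},\qquad\|\phi\|^2=a^2\big(L+\mu^2E(\phi)\big).
\]
Let $J_L=\#\{k:L\le k\le n\}$, which is at most $n-1$. Let $\kappa_L=\rho^{1/2}$ if $L\in T$, and $\kappa_L=\rho^{1/8}$ otherwise. The next three lemmas show that the least excess needed to fit the data is $J_L+o(1)$. They are proved in the appendix.

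\begin{lemma}\label{lem:upper}
Let $L\ge2$, and let $S$ be a sample that is collision-free if $L\notin T$. For all $v,s$ in the ranges of \eqref{eq:anchors}, some depth-$L$ network has those anchor values, fits all other points of $S$ exactly, and has excess at most $J_L+O(\kappa_L)$.
\end{lemma}

\begin{lemma}\label{lem:normal}
Every network satisfying \eqref{eq:anchors} has $E(\phi)\ge0$. If $E(\phi)\le n$, then a positive multiple of its first-layer preactivation has the form $z(\xi)=\tau p+V\zeta+h(\xi)b'+b$, where
\[
\|p\|=s+O(\mu),\qquad\|V\|_F^2\le E(\phi)+O(\mu),\qquad\|b\|,\|b'\|=O(1/\rho),
\]
and $|f_\phi(\xi)-f_\phi(\xi')|\le\|z(\xi)-z(\xi')\|$ for all $\xi,\xi'$.
\end{lemma}

\begin{lemma}\label{lem:switch}
Suppose that \eqref{eq:anchors} holds, $E(\phi)\le n$, $L\le n$, and $f_\phi$ errs by $O(\mu)$ at all ceiling and switch points. Then there are a unit vector $q$ and gates $D_k$ such that $\langle D_kq,Ve_k\rangle\ge1-O(\rho^{1/4})$ for $L\le k\le n$.
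\end{lemma}

We also use an elementary fact. For a unit vector $u$, a gate $D$ and $t\in[0,1]$,
\begin{equation}\label{eq:cs}
\|w\|\le1+t\ \text{ and }\ \langle Du,w\rangle\ge1-t\qquad\Longrightarrow\qquad\|w-Du\|,\ \|u-Du\|=O(\sqrt t).
\end{equation}
The first bound follows by expanding the square. The second follows from $\|u-Du\|^2\le1-\|Du\|^2$ and $\|Du\|\ge(1-t)/(1+t)$.

\begin{proposition}\label{prop}
Let $S$ be balanced, and collision-free if $L\notin T$. Let $f\in\mathcal P_L(S)$ err by at most $1/10$ at both anchors.
\begin{enumerate}
\item[(a)] If $L\notin T$, then $f(Q_j^+)-f(Q_j^-)=o(1)$ for all $j$.
\item[(b)] If $L\in T$, then $f$ varies by $o(1)$ within each of the two classes of probes.
\end{enumerate}
\end{proposition}

\begin{proof}
The anchor values of $f$ satisfy \eqref{eq:anchors} with $s\ge3/5$. The network of Lemma~\ref{lem:upper} with the same anchor values has empirical loss at most $\LS(f)$, so by Pareto optimality its cost is at least $R_L(f)$. Hence $f$ has a representation $\phi$ with $E(\phi)\le J_L+O(\kappa_L)\le n$. Lemma~\ref{lem:normal} gives
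\begin{equation}\label{eq:budget}
\|V\|_F^2\le J_L+O(\kappa_L).
\end{equation}

Next we show that $f$ nearly fits the ceiling and switch points. Apply Lemma~\ref{lem:upper} with the same $v$ and with $s'=se^{-n\mu^2}$, and let $\mu'=\eta/(\rho s')$. Since $\mu'^2<2\mu^2$, the resulting function $g$ satisfies
\[
R_L(g)\le a^2e^{-2n\mu^2/L}\big(1+n\mu'^2/L\big)<a^2\le R_L(f).
\]
The last inequality holds because the excess is never negative. Pareto optimality now gives $\LS(f)<\LS(g)$. The contributions of the anchors to these two losses differ by $O(\mu^2)$, and $g$ makes no other errors. As $S$ is balanced, $f$ errs by $O(\mu)$ at every ceiling and switch point.

If $L>n$, then $J_L=0$, and \eqref{eq:budget} gives $V\Delta=o(1)$. If $L\le n$, Lemma~\ref{lem:switch} shows that the $J_L$ vectors $Ve_k$ with $k\ge L$ have norm at least $1-O(\rho^{1/4})$. They therefore use up the budget \eqref{eq:budget}: each has norm $1+o(1)$, and $Ve_k=o(1)$ for $k<L$. By \eqref{eq:cs}, $Ve_k=q+o(1)$ for all $k\ge L$, with the same vector $q$. Then \eqref{eq:delta} yields
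\[
V\Delta=\chi(L)\,q+o(1).
\]

All probes have the same value of $h$. For $L\notin T$ we thus get $|f(Q_j^+)-f(Q_j^-)|\le\frac12\|V\Delta\|=o(1)$, which is (a). For $L\in T$ and every unit vector $\nu\in\Pi$,
\[
\|V\nu\|^2\le\|V\|_F^2-\sum_{k\ge L}\|Ve_k\|^2=O(\rho^{1/4}).
\]
Within a class, $f$ therefore varies by at most $\max_{i,j}H\|V(\nu_i-\nu_j)\|=O(\rho^{1/16})$, which is (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 1}
\begin{proof}
By \eqref{eq:balanced}, $S$ is balanced with probability at least $3/4$. A collision has probability at most $M^2N/(8N)^2\le1/64$. So with probability at least $1/2$ the sample is balanced and collision-free.

On this event let $L\notin T$ and $f\in\mathcal P_L(S)$. If $f$ errs by more than $1/10$ at an anchor, then $\LD(f)\ge1/400$. Otherwise Proposition~\ref{prop}(a) applies. The labels of $Q_j^+$ and $Q_j^-$ differ by $1/2$, so the mean squared error on each such pair is at least $1/16-o(1)$. Hence $\LD(f)\ge1/64-o(1)\ge1/400$.
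\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Part 2}
\begin{proof}
The constraint $\LS\le\theta$ is feasible by Lemma~\ref{lem:upper} with $v=1/2$ and $s=1$. Let $f=\A_L^\theta(S)$.

Suppose first that $\varepsilon\ge1/N$. With probability at least $1-\delta$ the sample is balanced. The squared error of $f$ at each anchor is then at most $8\theta<1/100$, so Proposition~\ref{prop}(b) applies. Each point other than a probe contributes at most twice as much to $\LD(f)$ as to $\LS(f)$. The squared error at a probe is at most twice the smallest squared error in its class, plus $o(1)$. Therefore $\LD(f)\le4\theta+o(1)$. We fix $\rho$ so small that this last term is at most $1/(2N)$, and obtain $\LD(f)\le\varepsilon$.

Suppose now that $\varepsilon<1/N$. The support has at most $d+2/\varepsilon$ points, each of probability at least $\min\{1/(3d),\varepsilon/8\}$. By the Chernoff bound, with probability at least $1-\delta$ every one of them receives at least half its expected share. Then $\LD(f)\le2\theta\le\varepsilon$.
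\end{proof}

\section{Proof of No Robust Reverse Depth Separation}\label{sec:proof2}

Here and in Appendices~\ref{app:cover} and~\ref{app:deep}, $\lesssim$ hides constants that depend only on $\alpha$, $L$ and $L'$. The main lemma says that robust learnability forces the inputs to concentrate on a few small balls.

\begin{lemma}\label{lem:cover}
Under the hypotheses of Theorem~\ref{thm:robust}, there are a function $f_*$ with $\LD(f_*)\le\varepsilon$, a number $F$ with $1\le F\lesssim dm_0^3\sqrt{m_1}$, and a nonempty set $Z\subset\X$ of at most $m_0$ points with the following properties, where $\Gamma=\max\{1,R_L(f_*)^{L/2}\}$.
\begin{enumerate}
\item[(i)] The closed ball of radius $F/\Gamma$ around each point of $Z$ has probability at least $1/F^2$.
\item[(ii)] $\Gamma^2\,\E[\dist(x,Z)^2;\ \dist(x,Z)>F/\Gamma]\lesssim\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:clip}
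If $R_L(f_*)^{L/2}\le\Gamma$ and $\Gamma\ge1$, then the truncation $\bar f$ of $f_*$ to $[-1,1]$ satisfies $R_{L'}(\bar f)\lesssim\Gamma^{2/L'}$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $U$ be a subset of the closed ball of radius $r$ around $x_0$. Let $f$ range over depth-$L'$ networks with $\prod_\ell\|W_\ell\|_F\le\gamma$ and arbitrary biases. On any $m$ points, the functions $(f-f(x_0))\mathbf 1_U$ have Rademacher complexity $\lesssim\gamma r/\sqrt m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Take $f_*,\Gamma,F,Z$ from Lemma~\ref{lem:cover}. The assumed sample size is at least a large multiple of $m_0^2F^4\varepsilon^{-2}\log(2/\delta)$, so each of the three concentration statements below fails with probability at most $\delta/3$.

Truncation does not increase the loss, so Hoeffding's inequality gives $\LS(\bar f)\le2\varepsilon$. Hence $\F_{L'}^{2\varepsilon,\alpha}(S)$ is nonempty. By Lemma~\ref{lem:clip} and the AM--GM inequality, each of its members $f$ has a representation with $\prod_\ell\|W_\ell\|_F\lesssim\Gamma$. In particular, the Lipschitz constant of $f$ is $\lesssim\Gamma$.

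By (i) and the Chernoff bound, each ball contains at least a fraction $1/(2F^2)$ of $S$. Since $\LS(f)\le2\alpha\varepsilon$, each ball contains a point where $|f|\lesssim F$. Thus
\[
|f(x)|\lesssim F+\Gamma\dist(x,Z)\qquad\text{for all }x\in\X .
\]
By (ii), the points outside the balls contribute $\lesssim\varepsilon$ to $\LD(f)$.

Let $U$ be the union of the balls, partitioned into at most $m_0$ cells according to the nearest point of $Z$. Consider the class of all networks obeying the two bounds just derived, which does not depend on $S$. On $U$ its members are bounded by a constant times $F$. On each cell, write a member as its value at the center plus a remainder. By Lemma~\ref{lem:local}, the functions $f\mathbf 1_U$ have Rademacher complexity $\lesssim m_0F/\sqrt{|S|}$. The contraction and uniform convergence bounds of \citet{bm} show that the population and empirical means of $(f(x)-y)^2\mathbf 1_U(x)$ differ by $\lesssim m_0F^2\sqrt{\log(2/\delta)/|S|}\lesssim\varepsilon$, uniformly over the class. The empirical mean is at most $2\alpha\varepsilon$, so $\LD(f)\lesssim\varepsilon$.
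\end{proof}

\section{Conclusion}\label{sec:conclusion}

For unbounded-width networks with weight decay, success or failure at some depths implies nothing about any other depth unless one makes further assumptions. A search over depths that stops when validation error ceases to improve can therefore miss the only depth that works. Requiring all approximate minimizers to generalize restores monotonicity in the depth, for every distribution.

The construction has limitations. Like the width hierarchy of \citet{safran}, it uses exponentially separated scales, so it lies outside the regime in which depth separations imply circuit lower bounds \citep{vs}. It relies on the biases being penalized, a choice that already affects the minimizers at depth 2 \citep{bf}. We do not know whether every set of depths occurs when the biases are free, or when the target has a polynomial Lipschitz constant. We have not optimized the exponents in Theorem~\ref{thm:robust}, and we do not know which upward-closed sets occur for robust learning. Finally, both theorems concern solutions of the regularized problem and leave open which of them gradient descent finds.

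\begin{thebibliography}{99}
\bibitem[Bartlett(1996)]{bartlett} P.~Bartlett. For valid generalization the size of the weights is more important than the size of the network. \emph{NeurIPS}, 1996.
\bibitem[Bartlett and Mendelson(2002)]{bm} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem[Boursier and Flammarion(2023)]{bf} E.~Boursier and N.~Flammarion. Penalising the biases in norm regularisation enforces sparsity. \emph{NeurIPS}, 2023.
\bibitem[Daniely(2017)]{daniely} A.~Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem[Eldan and Shamir(2016)]{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem[Golowich et~al.(2018)]{grs} N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
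\bibitem[Jacot(2023)]{jacot} A.~Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. \emph{ICLR}, 2023.
\bibitem[Jacot et~al.(2022)]{jghg} A.~Jacot, E.~Golikov, C.~Hongler, and F.~Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. \emph{NeurIPS}, 2022.
\bibitem[Maiale(2026)]{maiale} F.~P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.
\bibitem[Neyshabur et~al.(2015)]{nts} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. \emph{COLT}, 2015.
\bibitem[Nichani et~al.(2020)]{nichani} E.~Nichani, A.~Radhakrishnan, and C.~Uhler. Increasing depth leads to U-shaped test risk in over-parameterized convolutional networks. arXiv:2010.09610, 2020.
\bibitem[Ongie and Parhi(2026)]{op} G.~Ongie and R.~Parhi. Representation costs in data science: Foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
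\bibitem[Ongie et~al.(2020)]{owss} G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. \emph{ICLR}, 2020.
\bibitem[Parkinson et~al.(2024)]{source} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. \emph{COLT}, 2024. Theorem numbers refer to arXiv:2402.08808.
\bibitem[Safran(2026)]{safran} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
\bibitem[Telgarsky(2016)]{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem[Timor et~al.(2023)]{timor} N.~Timor, G.~Vardi, and O.~Shamir. Implicit regularization towards rank minimization in ReLU networks. \emph{ALT}, 2023.
\bibitem[Vardi and Shamir(2020)]{vs} G.~Vardi and O.~Shamir. Neural networks with small weights and depth-separation barriers. \emph{NeurIPS}, 2020.
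\end{thebibliography}

\appendix
\section{Technical Lemmas and Proofs}\label{app}

\subsection{Existence and Pareto optimality of minimizers}\label{app:exist}

Existence follows from known width reductions \citep{jghg,op}; we recall the argument. In one hidden layer, multiply the incoming weights, bias and outgoing weights of unit $i$ by $\sqrt{t_i}$, with $t_i\ge0$. Both $\|\phi\|^2$ and the next layer's preactivations on $S$ are affine in $(t_i)$. Minimizing the former with the latter fixed is a linear program. A basic optimal solution keeps at most $|S|$ times as many units as the next layer has. Working backward from the output, we may assume that all widths are at most $|S|^L$, and compactness gives a minimizer.

For $t\in(0,1)$, scaling each $W_\ell$ by $t$ and each $b_\ell$ by $t^\ell$ shows that $R_L(t^Lg)\le t^2R_L(g)$. A function $g$ dominating $\A_L^\theta(S)$ would have the same cost and $\LS(g)<\theta$. If this cost is positive, then $t^Lg$ with $t$ near $1$ contradicts minimality. If it is zero, then both functions vanish and have the same loss. Hence $\A_L^\theta(S)\in\mathcal P_L(S)$.

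\subsection{Networks with small excess}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The network will compute $G\circ\psi$.

\emph{The outer function.} For $L=2$, let $G$ be the identity. For $L\ge3$, put $k_*=\min\{L-1,n\}$ and define a continuous, convex, piecewise linear $G$ as follows. It is the identity on $[2c_{k_*},\infty)$. Going left, its slope halves each time its value passes one of the levels $2c_{k_*}>\dots>2c_2$. After reaching $0$ it stays there. Thus
\[
G(t)=\sum_i\omega_i[t-t_i]_+,\qquad\omega_i>0,\quad\sum_i\omega_i=1,\quad t_i=O(c_{k_*}).
\]
Let $t_k^-=G^{-1}(c_k)$ and $t_k^+=G^{-1}(4c_k)$, so that $t_k^+-t_k^-=O(c_k)$. If $k<L$, the slope of $G$ between the levels $c_k$ and $2c_k$ is half its slope between $2c_k$ and $4c_k$. If $k\ge L$, then $G$ is the identity on $[c_k,4c_k]$. In both cases,
\begin{equation}\label{eq:mid}
G\Big(\frac{t_k^++t_k^-}2-\frac{c_k}2\,\mathbf 1[k\ge L]\Big)=2c_k .
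\end{equation}

\emph{The inner function.} For vectors $u_1,\dots,u_N\in\R^{3n}$, let
\begin{equation}\label{eq:psi}
\psi(\tau,\zeta)=[1-3\rho+\rho\tau]_+-\sum_{j=1}^N\Big[\frac{1-3\rho-v-(s-\rho)\tau-\langle u_j,\zeta\rangle}{N}\Big]_+ .
\end{equation}
On the support of $\D$ this equals $\frac1N\sum_j\min\{1-3\rho+\rho\tau,\ v+s\tau+\langle u_j,\zeta\rangle\}$. Since $\frac1{20}\le v\pm\frac s4\le\frac{19}{20}$ and $v+2s>1$, the function $G\circ\psi$ takes the required values at the anchors and ceiling points.

For every $j$ and $k$, set
\[
\langle u_j,e_k\rangle=\mathbf 1[k\ge L],\qquad\langle u_j,e_k'\rangle=\frac1K\Big(\frac{t_k^++t_k^-}2-v\Big),\qquad\langle u_j,e_k''\rangle=\frac{t_k^+-t_k^-}{2Kc_k}.
\]
The last two quantities are $O(1/K)$. We have $\psi(P_k^\pm)=t_k^\pm$, and by \eqref{eq:mid} all switch points are fitted. By \eqref{eq:delta}, $\langle u_j,\Delta\rangle=\chi(L)$.

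It remains to choose the components along $e_*$ and $\Pi$, which affect only the probes. If $L\in T$, take $\langle u_j,e_*\rangle=(\frac12-v)/K$ and no component in $\Pi$. Then $\psi(Q_i^\pm)=\frac12\pm\frac14$ for all $i$.

If $L\notin T$, let $Y_j$ be the label of whichever of $Q_j^\pm$ occurs in $S$, or $1/4$ if neither does. Choose the components so that, for all $\nu\in\Pi$,
\[
v+\langle u_j,Ke_*+H\nu\rangle=1-3\rho-N(1-3\rho-Y_j)\,\frac{\langle\nu_j,\nu\rangle-\cos(2\pi/N)}{1-\cos(2\pi/N)} .
\]
They are $O(1/K)$ along $e_*$ and $O(1/H)$ in $\Pi$. The right side is at least $1-3\rho$ when $\nu=\nu_i$ with $i\ne j$, and it equals $1-3\rho-N(1-3\rho-Y_j)$ when $\nu=\nu_j$. Hence $\psi(Q_i^\pm)=Y_i$.

In both cases $G\circ\psi$ fits the probes in $S$, and $\|u_j\|^2=J_L+O(\kappa_L)$.

\emph{The cost.} Number the brackets in \eqref{eq:psi} by $i=0,\dots,N$. The absolute values of their coefficients of $\tau$ are $s_0=\rho$ and $s_j=(s-\rho)/N$, which sum to $s$. Multiply the affine function in bracket $i$ by $\sqrt{s/s_i}$, and collect the results in a vector $z=\tau p+V\zeta+b$. Then $\psi=q^\top[z]_+$ for the unit vector with entries $q_i=\pm\sqrt{s_i/s}$, and
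\[
\|p\|=s,\qquad\|V\|_F^2=\frac{s}{s-\rho}\cdot\frac1N\sum_j\|u_j\|^2=J_L+O(\kappa_L),\qquad\|b\|^2=O(1/\rho).
\]
Let the first layer have preactivation $a^{1-L}z$. Its inputs are $\eta\tau$ and $\rho\zeta$, and $a^{-L}=\eta/s=\rho\mu$. Its squared norm is therefore
\[
a^2+a^2\mu^2\big(\|V\|_F^2+\rho^2\|b\|^2\big).
\]
For $L=2$, take $W_2=aq^\top$ and $b_2=0$. For $L\ge3$, let $w=(\sqrt{\omega_i})_i$ and take
\[
W_2=a\,wq^\top,\qquad b_2=-a^{2-L}(\sqrt{\omega_i}\,t_i)_i,\qquad W_3=a\,w^\top,\qquad W_\ell=a\quad(\ell>3),
\]
with all later biases zero. The network computes $G\circ\psi$, and $\|W_\ell\|_F=a$ for every $\ell\ge2$. Finally, $L\ge k_*+1$ gives $ac_{k_*}=O(1)$, so
\[
\|b_2\|^2=a^2\mu^2\cdot O(\rho^2a^2c_{k_*}^2)=a^2\mu^2\cdot O(\rho^2).
\]
Adding these terms gives excess $J_L+O(\kappa_L)$, uniformly in $L$.
\end{proof}

\subsection{The structure of networks with bounded excess}\label{app:normal}

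\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Let $\sigma_1$ be the norm of the first column of $W_1$. For $\ell\ge2$ let $\sigma_\ell$ be the operator norm of $W_\ell$. Put $\Lambda=\prod_{\ell\ge2}\sigma_\ell$ and $z=\Lambda(W_1x+b_1)$. The bound on $|f_\phi(\xi)-f_\phi(\xi')|$ holds because the ReLU is $1$-Lipschitz.

The anchors differ only in the first input coordinate, where they differ by $\eta/2$. Hence $s\le\eta\sigma_1\Lambda$, which says that the numbers $\lambda_\ell=\sigma_\ell^2/a^2$ have product at least $1$. It follows that $\sum_\ell(\lambda_\ell-1)\ge\sum_\ell\log\lambda_\ell\ge0$. By the definition of the excess,
\begin{equation}\label{eq:split}
a^2\mu^2E(\phi)=a^2\sum_\ell(\lambda_\ell-1)+\sum_\ell\big(\|W_\ell\|_F^2-\sigma_\ell^2\big)+\sum_\ell\|b_\ell\|^2 .
\end{equation}
All three sums are nonnegative, so $E(\phi)\ge0$.

If $E(\phi)\le n$, then $0\le\sum_\ell\log\lambda_\ell\le n\mu^2$ and $\sum_\ell(\lambda_\ell-1-\log\lambda_\ell)\le n\mu^2$. The terms of the last sum are nonnegative, so each $\lambda_\ell$ is $1+O(\mu)$. Uniformly in $L$, we obtain
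\begin{equation}\label{eq:sigma}
\sigma_\ell=a(1+O(\mu)),\qquad\sigma_1\Lambda=a^L(1+O(\mu)),\qquad\Lambda a\mu=(1+O(\mu))/\rho .
\end{equation}
Thus $\|p\|=\eta\sigma_1\Lambda=s+O(\mu)$. By \eqref{eq:split}, the other columns of $W_1$ together with $b_1$ have squared norm at most $a^2\mu^2E(\phi)$. The matrix $V$ consists of some of these columns multiplied by $\rho\Lambda$. The vector $b'$ is one column multiplied by $\Lambda$, and $b$ is $\Lambda$ times the sum of $b_1$ and another column. The stated bounds now follow from \eqref{eq:sigma}.
\end{proof}

\subsection{Networks of depth at most $k$ must read the coordinate of switch $k$}\label{app:switch}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Write $f=f_\phi$ and $\beta=\rho c_L$. Since $2\le L\le n$,
\begin{equation}\label{eq:scales}
\eta^{1/L}=c_L\,\eta^{1/(L(L+1))}\le\rho^2\beta,\qquad\mu=O(\rho^2\beta),\qquad\beta\le\rho^2 .
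\end{equation}

\emph{Step 1: on the relevant points, $f$ is close to a depth-2 network.} Let $\sigma_2wq^\top$ be the leading term of the singular value decomposition of $W_2$, with $w$ and $q$ unit vectors, and let $\psi=q^\top[z]_+$. On the support of $\D$ we have $|\psi|\le\|z\|=O(1/\rho)$.

By \eqref{eq:split}, the remainder of $W_2$ and all the biases have norm $O(a\mu)$. By \eqref{eq:sigma}, deleting the remainder of $W_2$ changes the output by $O(\mu\|z\|)=O(\mu/\rho)$. Deleting $b_2,\dots,b_L$ changes it by $O(a\mu\cdot a^{L-2})=O(\eta^{1/L}/\rho)$. By \eqref{eq:scales}, it follows that on the support
\[
f=G(\psi)+O(\rho\beta),
\]
where $G:\R\to\R$ is positively homogeneous and $1$-Lipschitz. If $L=2$, we take $w=1$, and $G$ is the identity.

Let $L\ge3$. The vectors $[w]_+$ and $[-w]_+$ are orthogonal, and their squared norms sum to $1$. By Cauchy--Schwarz, $\|W_3[w]_+\|+\|W_3[-w]_+\|\le\|W_3\|_F$. Consequently
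\[
|G(1)|+|G(-1)|\le\|W_3\|_F/\sigma_3=1+O(\mu^2).
\]
After changing the signs of $w$ and $q$ if necessary, $|G(1)|\ge|G(-1)|$, so $G$ is $|G(1)|$-Lipschitz. Between the anchors, $f$ changes by $s/2$ and $\psi$ changes by at most $\|p\|/2$. Hence $|G(1)|=1-O(\rho\beta)$ and $|G(-1)|=O(\rho\beta)$. This gives $f=\pm[\psi]_++O(\beta)$ on the support, and the sign is $+$ because $f(A^+)>1/2$. Since $\beta=o(c_L)$, we conclude for every $2\le L\le n$ that
\begin{equation}\label{eq:shallow}
f(\xi)=\psi(\xi)+O(\beta)\qquad\text{at each support point with }f(\xi)\ge c_L/2 .
\end{equation}
This covers the anchors, the ceiling points, and all switches with $k\ge L$.

\emph{Step 2: the outer weights of $\psi$ are almost all negative.} At the anchors and ceiling points we have $h=1+O(\eta^2)$. There $z$ equals $z_0(\tau)=\tau p+b'+b$ up to an error $O(\eta^2/\rho)=O(\beta)$. Choose gates $D$ and $D'$ with
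\[
[z_0(\tfrac14)]_+-[z_0(-\tfrac14)]_+=\tfrac12Dp,\qquad[z_0(3)]_+-[z_0(2)]_+=D'p .
\]
By convexity of the ReLU, $D_{ii}\le D'_{ii}$ whenever $p_i>0$. With $\hat p=p/\|p\|$, equation \eqref{eq:shallow} gives
\[
\langle D\hat p,q\rangle=1-O(\beta),\qquad\langle D'\hat p,q\rangle=O(\rho).
\]
By \eqref{eq:cs}, both $\|\hat p-D\hat p\|$ and $\|\hat p-q\|$ are $O(\sqrt\beta)=O(\rho)$. Therefore
\[
\|[\hat p]_+\|^2\le\langle\hat p,(I-D)\hat p\rangle+\langle\hat p,D'\hat p\rangle=O(\rho),\qquad\text{and so}\qquad\|[q]_+\|=O(\sqrt\rho).
\]

\emph{Step 3: the switch.} Fix $k\ge L$. Let $z^-,z^0,z^+$ be the values of $z$ at $P_k^-,P_k^0,P_k^+$, and let $\bar z=\frac12(z^++z^-)$. The values of $h$ at $P_k^\pm$ agree, and they differ from its value at $P_k^0$ by $O(\rho^2K^2c_k^2)$. Hence
\[
z^+-z^-=2Kc_kVe_k'',\qquad\bar z-z^0=\tfrac12c_kVe_k+O(\sqrt\rho\,c_k^2).
\]
The vector $g=\frac12([z^+]_++[z^-]_+)-[\bar z]_+$ has nonnegative entries and norm at most $\frac14\|z^+-z^-\|=O(Kc_k)$. By Step 2,
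\[
\langle q,g\rangle\le\|[q]_+\|\,\|g\|=O(\rho^{1/4}c_k).
\]
Choose a gate $D_k$ with $[\bar z]_+-[z^0]_+=D_k(\bar z-z^0)$. The labels of the switch satisfy $\frac12(4c_k+c_k)-2c_k=\frac12c_k$, so \eqref{eq:shallow} gives
\begin{align*}
\tfrac12c_k-O(\beta)&\le\tfrac12\big(\psi(P_k^+)+\psi(P_k^-)\big)-\psi(P_k^0)\\
&=\langle q,g\rangle+\langle D_kq,\bar z-z^0\rangle\le\tfrac12c_k\langle D_kq,Ve_k\rangle+O(\rho^{1/4}c_k).
\end{align*}
Since $\beta\le\rho c_k$, dividing by $c_k/2$ completes the proof.
\end{proof}

\subsection{Robust learning forces concentration on a few balls}\label{app:cover}

\begin{lemma}\label{lem:bump}
Let $Z\subset\X$ be a nonempty set of at most $m$ points, and let $r\ge0$. Let $S$ be an $\varepsilon$-good sample for depth $L$ whose inputs all lie within distance $r$ of $Z$. Then $\gamma=R_L(\A_L^\theta(S))^{L/2}$ satisfies
\[
\gamma^2\,\E\big[\dist(x,Z)^2;\ \dist(x,Z)\ge8m\sqrt d\,r\big]\lesssim dm^4\varepsilon .
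\]
\end{lemma}

\begin{proof}
For a unit vector $u\in\R^{2d}$, let
\[
g_u(x)=\Big[\min_{x'\in Z}|\langle u,x-x'\rangle|-r\Big]_+ .
\]
This function vanishes on $S$. As a function of $\langle u,x\rangle\in[-\sqrt2,\sqrt2]$, it is $1$-Lipschitz, bounded by $3$, and piecewise linear with at most $3m$ breakpoints. It is therefore a combination of ReLU units with unit-norm parameters whose coefficients have absolute sum at most $C_0m$, for an absolute constant $C_0$. Being nonnegative, it passes unchanged through layers of width one. Balancing the layers gives, for $t\ge0$, a depth-$L$ representation of $tg_u$ with no output bias and with $\|\phi\|^2\le L(C_0mt)^{2/L}$.

Put this network in parallel with $f=\A_L^\theta(S)$, and take $t=(\alpha-1)^{L/2}\gamma/(C_0m)$. Then both $f$ and $f+tg_u$ belong to $\F_L^{\theta,\alpha}(S)$. By the triangle inequality, $t^2\,\E[g_u(x)^2]\le4\varepsilon$.

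Now let $u$ be uniform on the sphere. For $w\ne0$ we have $\mathbb P(|\langle u,w\rangle|\le c\|w\|)\le c\sqrt{2d}$. Fix $x$ with $\dist(x,Z)\ge8m\sqrt d\,r$. A union bound with $c=1/(4m\sqrt d)$ shows that $g_u(x)\ge\dist(x,Z)/(8m\sqrt d)$ with probability at least $1/2$. Averaging the inequality $t^2\,\E[g_u(x)^2]\le4\varepsilon$ over $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
If some function with $R_L\le1$ has loss at most $\varepsilon$, take it as $f_*$, take $F=3$, and let $Z$ be any single point. This works because $\X$ has diameter less than $3$. Assume from now on that there is no such function.

Take an $\varepsilon$-good sample of size $m_0$. Let $Z_0$ be its set of inputs, let $f_0$ be the corresponding exact minimizer, and let $\gamma_0=R_L(f_0)^{L/2}$. Apply Lemma~\ref{lem:bump} with radius $0$, followed by Markov's inequality. This gives a radius $r=C_1m_0^2\sqrt{dm_1}/\gamma_0$, with $1\le C_1\lesssim1$, such that $\mathbb P(\dist(x,Z_0)>r)\le1/(8m_1)$. Let $Z$ consist of the points of $Z_0$ whose closed $r$-ball has probability at least $1/(8m_0m_1)$. Then $\mathbb P(\dist(x,Z)>r)\le1/(4m_1)$, and in particular $Z$ is nonempty.

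A sample of size $m_1$ lies within distance $r$ of $Z$ with probability at least $3/4$, and it is $\varepsilon/(dm_0^4)$-good with probability at least $1/2$. Take a sample with both properties, and define $f_1$ and $\gamma_1$ as before. Lemma~\ref{lem:bump} gives
\[
\gamma_1^2\,\E\big[\dist(x,Z)^2;\ \dist(x,Z)\ge8m_0\sqrt d\,r\big]\lesssim\varepsilon .
\]
Let $f_*$ be whichever of $f_0$ and $f_1$ has the smaller cost, so that $\Gamma=\min\{\gamma_0,\gamma_1\}$. Let $F=8C_1dm_0^3\sqrt{m_1}$. Then $F/\Gamma\ge8m_0\sqrt d\,r\ge r$ and $F^2\ge8m_0m_1$, which give (i) and (ii).
\end{proof}

\subsection{Cost and complexity bounds at the larger depth}\label{app:deep}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Represent $f_*$ with $\|\phi\|^2\le2L\Gamma^{2/L}$, and let $t=\Gamma^{1/L'-1/L}\le1$. Scaling $W_\ell$ by $t$ and $b_\ell$ by $t^\ell$ represents $t^Lf_*$ with squared norm at most $2L\Gamma^{2/L'}$. Replace the output by the two hidden units $[t^L(f_*+1)]_+$ and $[t^L(f_*-1)]_+$. Their difference is $t^L(\bar f+1)$, which is nonnegative. Pass it through the remaining $L'-L$ layers, multiplying by $\Gamma^{1/L'}$ in each, and use output bias $-1$. The result is $\bar f$, and every layer has squared norm $\lesssim\Gamma^{2/L'}$.
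\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We use Theorem 1 of \citet{grs}: bias-free depth-$L'$ ReLU networks with $\prod_\ell\|W_\ell\|_F\le\gamma$ have Rademacher complexity at most $(\sqrt{2L'\log2}+1)\gamma B/\sqrt m$ on any $m$ inputs of norm at most $B$. It remains to remove the biases.

For $x\in U$, let $g_\ell$ be the difference between the outputs of hidden layer $\ell$ at $x$ and at $x_0$, with $g_0=x-x_0$. Let $r_\ell=r\prod_{j\le\ell}\|W_j\|_F$, so that $\|g_\ell\|\le r_\ell$. If $z$ is the preactivation of layer $\ell$ at $x_0$, then
\[
g_\ell=[W_\ell g_{\ell-1}+z]_+-[z]_+ .
\]
This expression does not change if each $z_i$ is truncated to absolute value at most $r_{\ell-1}$ times the norm of row $i$ of $W_\ell$. We may therefore replace $z$ by $r_{\ell-1}w$, where $\|w\|\le\|W_\ell\|_F$.

The units $[W_\ell g_{\ell-1}+r_{\ell-1}w]_+$, $[r_{\ell-1}w]_+$ and $[\|W_\ell\|_Fr_{\ell-1}]_+$ form a bias-free layer with input $(g_{\ell-1},r_{\ell-1})$ and Frobenius norm at most $2\|W_\ell\|_F$. A linear map of operator norm $\sqrt2$ recovers $(g_\ell,r_\ell)$ from them, and it can be absorbed into the next layer. Thus $(f(x)-f(x_0))\mathbf 1_U(x)$ is computed from the input $(x-x_0,r)\mathbf 1_U(x)$ by a bias-free depth-$L'$ network whose product of Frobenius norms is at most $8^{L'/2}\gamma$. This input has norm at most $\sqrt2\,r$, so the cited bound proves the lemma.
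\end{proof}

\end{document}
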